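# The critical dimension of the maximum cross-correlation test for white noise

Claude

*Autonomous unpublished manuscript*

## Summary

Chang, Yao & Zhou (2017) showed that their bootstrap test for $p$-dimensional white noise has asymptotically correct size when $\log p\le n^{\delta}$ for some unspecified $\delta>0$, where $n$ is the sample size. We determine the best possible exponent. For a kernel of order $\omega$, a bandwidth of order $n^\rho$ and observations with Weibull tails of index $r_1$, it is
$$
\delta_*=\min\left(\frac{\omega\rho}{2},\ \frac{1-\rho}{3},\ \frac{r_1}{4+r_1}\right).
$$
For every $\delta<\delta_*$ the size converges to the nominal level at a polynomial rate, whatever the dependence between components, and the number of lags may grow as a power of $n$. For every $\delta>\delta_*$ there is a white noise for which the size tends to zero. With sub-Gaussian observations and the quadratic spectral kernel, the best bandwidth is of order $n^{1/4}$ and gives $\delta_*=1/4$.

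## 1. Introduction

Checking for serial correlation is a routine step in time series modelling, and the classical portmanteau tests become unreliable when the number of series is comparable with their length. Tests designed for this situation include those of Li et al. (2019) and Feng et al. (2022), which take the observations to be independent under the null hypothesis. White noise need only be uncorrelated, however, and the null distribution then involves an unknown long-run covariance matrix.

Chang, Yao & Zhou (2017) dealt with this by calibrating the largest sample cross-correlation with a normal vector whose covariance is a kernel estimator. Their Theorem 1 gives asymptotically correct size for $\beta$-mixing white noise. It assumes a fixed number of lags, a bandwidth $b\asymp n^\rho$ with $\rho$ in part of the interval $(0,1/3)$, and $\log p=O(n^\delta)$ for an unspecified $\delta>0$. The method has since been extended to the martingale difference hypothesis with a diverging number of lags (Chang, Jiang & Shao, 2023) and to functional data (Chang et al., 2026).

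Any justification of such a test has two parts. The first is a Gaussian approximation with known covariance. This was studied under $\beta$-mixing by Chernozhukov et al. (2019), and under $\alpha$-mixing by Chang, Chen & Wu (2024), whose bound requires $\log p=o(n^{2/21})$. For bounded independent vectors with arbitrary covariance the sharp range is $\log p=o(n^{1/3})$ (Chernozhukov et al., 2026); see also Lopes & Masini (2026), who treat the bootstrap for independent data. Jirak et al. (2026) extended the sharp Gaussian bound to stationary causal processes under physical dependence conditions.

The second part concerns the estimated long-run covariance. As far as we know, the existing arguments for this test bound the largest entrywise estimation error and need it to be $o_p\{(\log p)^{-2}\}$. Even if one grants the error rate $b^{-\omega}+(b\log p/n)^{1/2}$ for a kernel of order $\omega\le2$, this approach stops at the exponent $\min\{\omega\rho/2,(1-\rho)/5\}$, which is at most $1/6$.

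In this paper we find the exact exponent for the feasible test, for every $\rho\in(0,1)$. We never bound the error of the covariance estimator. Instead we condition on the bootstrap multipliers, replace the data by Gaussian variables, and then remove the multipliers by integration by parts. A single example shows that none of the three terms in $\delta_*$ can be improved.

Several of our tools are borrowed. Interpolation with a smooth maximum follows Chernozhukov et al. (2013). The quadratic form in Lemma A1, and the use of log-concavity to control third derivatives, come from recent work on independent sums; see Jirak et al. (2026, § 3), who attribute the construction to He and Cheng. Lemma A2 is a discrete version of the IMS localization formula (Cycon et al., 1987). The use of two bootstrap replicates goes back to Hoeffding (1952); see also Bücher & Kojadinovic (2019). We prove the versions that we need.

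For a vector or matrix $A$, let $|A|_\infty$ be the maximum and $|A|_1$ the sum of its absolute entries. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\xi\|_k=(E|\xi|^k)^{1/k}$. Put $\langle A,B\rangle=\mathrm{tr}(A^{\mathrm T}B)$, $A[u,v]=u^{\mathrm T}Av$ and $A[u]=A[u,u]$.

## 2. Methodology

### 2.1. Tests

Let $\varepsilon_t=(\varepsilon_{1,t},\ldots,\varepsilon_{p,t})^{\mathrm T}$ be weakly stationary with mean zero and component variances $\sigma_i^2$, observed for $t=1,\ldots,n$. The null hypothesis $H_0$ is that $E(\varepsilon_{t+k}\varepsilon_t^{\mathrm T})=0$ for all $k\ne0$.

Given a number of lags $K$, let $d=p^2K$, and let $f_t\in\mathbb R^d$ have entries
$$
f_{u,t}=\varepsilon_{i,t+k}\,\varepsilon_{j,t},\qquad u=(i,j,k),\quad 1\le i,j\le p,\quad 1\le k\le K .
$$
With $\hat\sigma_i^2=n^{-1}\sum_{t=1}^n\varepsilon_{i,t}^2$, the statistic of Chang, Yao & Zhou (2017) is
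$$
T_n=\max_{u=(i,j,k)}\frac1{n^{1/2}\hat\sigma_i\hat\sigma_j}\Big|\sum_{t=1}^{n-k}f_{u,t}\Big| .
$$
Let $\Xi_n$ be the covariance matrix of the $d$ variables $(n^{1/2}\sigma_i\sigma_j)^{-1}\sum_{t=1}^{n-k}f_{u,t}$. Let $H$ be the distribution function of $|G|_\infty$ for $G\sim N(0,\Xi_n)$.

**Proposition 1.** *Suppose that Conditions 1–4 of § 3 hold. Let $0<\delta<\min\{1/4,\,r_1/(4+r_1)\}$ and $0\le\kappa<1-3\delta$. There are constants $C,c>0$ such that, under $H_0$,*
$$
\sup_z|\mathrm{pr}(T_n\le z)-H(z)|\le Cn^{-c}
$$
*whenever $\log p\le n^\delta$ and $K\le n^\kappa$.*

### 2.2. Estimation of $\Xi_n$

Let $\tilde n=n-K$. For a kernel $\mathcal K$ and a bandwidth $b$, let $\Theta$ be the $\tilde n\times\tilde n$ matrix with entries $\mathcal K\{(t-t')/b\}$. Draw $\eta\sim N(0,\Theta)$ independently of the data, and define $G^*\in\mathbb R^d$ by
$$
G^*_u=\frac1{\tilde n^{1/2}\hat\sigma_i\hat\sigma_j}\sum_{t=1}^{\tilde n}\eta_tf_{u,t}.
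$$
This is a dependent wild bootstrap in the sense of Shao (2010). Given the data, $G^*$ is normal, and its covariance is the kernel estimator of $\Xi_n$.

Let $\hat H$ be the conditional distribution function of $|G^*|_\infty$. The test rejects $H_0$ when $T_n$ exceeds
$$
\widehat{\mathrm{cv}}_\alpha=\inf\{z:\hat H(z)\ge1-\alpha\}.
$$
Both the statistic and the critical value are those of the original paper.

## 3. Theoretical properties

The law of the process may change with $n$, but the positive constants in the following conditions may not.

**Condition 1.** For all $i$, $\sigma_i^2\ge C_1$.

**Condition 2.** For some $r_1\in(0,2]$ and all $i$, $t$ and $x>0$, $\mathrm{pr}(|\varepsilon_{i,t}|>x)\le C_2\exp(-C_3x^{r_1})$.

**Condition 3.** For some $r_2\in(0,1]$, the $\beta$-mixing coefficients of $\{\varepsilon_t\}$ satisfy $\beta_k\le C_4\exp(-C_5k^{r_2})$.

**Condition 4.** Every diagonal entry of $\Xi_n$ is at least $C_6$.

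**Condition 5.** The kernel is symmetric and positive semidefinite, with $\mathcal K(0)=1$. For some $\tau>1$ and $\omega\in(0,2]$,
$$
|\mathcal K(x)|\le C_7(1+|x|)^{-\tau},\qquad 1-\mathcal K(x)\le C_7|x|^\omega .
$$
The bandwidth is nonrandom, and $b\asymp n^\rho$ for some $\rho\in(0,1)$.

Conditions 1–3 are those of Chang, Yao & Zhou (2017), except that we allow the customary factor $C_4$. Condition 4 states their nondegeneracy requirement in terms of variances, as in Chang, Chen & Wu (2024). The matrix $\Xi_n$ may be singular. In Condition 5, the Bartlett kernel has $\omega=1$, and the Parzen and quadratic spectral kernels have $\omega=2$.

Our two main results identify
$$
\delta_*=\min\left(\frac{\omega\rho}{2},\ \frac{1-\rho}{3},\ \frac{r_1}{4+r_1}\right)
$$
as the critical exponent. Since $\omega\le 2$, we always have $\delta_*\le1/4$.

**Theorem 1.** *Suppose that Conditions 1–5 hold. Let $\alpha\in(0,1)$, $0<\delta<\delta_*$ and $0\le\kappa<1-3\delta$. Then, under $H_0$,*
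$$
|\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)-\alpha|\le Cn^{-c}
$$
*whenever $\log p\le n^\delta$ and $K\le n^\kappa$. The constants $C,c>0$ depend only on $\alpha,\delta,\kappa$ and the constants in the conditions.*

**Theorem 2.** *Suppose that Condition 5 holds, with $1-\mathcal K(x)\asymp|x|^\omega$ as $x\to0$. Let $K=1$, $r_1\in(0,2]$, $r_2\in(0,1]$ and $\delta>\delta_*$. There is a sequence of white noise processes satisfying Conditions 1–4, with $\log p\le n^\delta$ for large $n$, such that*
$$
\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)\to0\qquad\text{for every }\alpha\in(0,1).
$$

The three terms in $\delta_*$ arise from the bias of the kernel, the effective number $n/b$ of independent multipliers, and the tails of the data. The mixing exponent $r_2$ plays no role. The first two terms balance at $\rho=2/(3\omega+2)$. This bandwidth is longer than the one that minimizes mean squared error (Andrews, 1991), as the following values for $r_1\ge4/3$ show.

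| Kernel | Bandwidth of Andrews | $\delta_*$ | Best bandwidth | $\delta_*$ |
|---|---|---|---|---|
| Bartlett | $n^{1/3}$ | $1/6$ | $n^{2/5}$ | $1/5$ |
| Parzen, quadratic spectral | $n^{1/5}$ | $1/5$ | $n^{1/4}$ | $1/4$ |

The original theorem covers none of these four bandwidths for the Bartlett or quadratic spectral kernel; for the latter it requires $\rho<1/6$. When $p$ grows polynomially, Theorem 1 also permits $K=n^\kappa$ for any $\kappa<1$.

*Remark 1.* We do not decide the boundary case $\delta=\delta_*$. The example in Theorem 2 is weakly stationary, as the testing problem requires, but not strictly stationary. It shows a loss of exact size, so the weaker property that the size does not exceed $\alpha$ may hold in a larger range.

## Appendix

### A.1. Technical lemmas

Rescaling the components changes neither $T_n$ nor $G^*$, so we take $\sigma_i=1$. In §§ A.1–A.3 the assumptions of Proposition 1 and $H_0$ are in force, and $n$ is large. Put $L=n^\delta$ and $\nu=2/r_1\ge1$, so that $(2\nu+1)\delta<1$. The vectors whose maxima we compare have dimension $D\le2d$, and hence $\log(2D+1)\le CL$.

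The constants $C,c>0$ may change from line to line, and $x\lesssim y$ means $x\le C(\log n)^Cy$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. It is *small* if it is $O(L^{-1/2}n^{-c})$ for some $c>0$. Write $X\approx Y$ if
$$
\epsilon=\sup_z\big|E\max(z,|X|_\infty)-E\max(z,|Y|_\infty)\big|
$$
is small. This holds in particular if $E|X-Y|_\infty$ is small.

Suppose that $Y$ is centred Gaussian with variances bounded away from zero. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) gives $\mathrm{pr}(z<|Y|_\infty\le z+y)\le CyL^{1/2}$ for all $z$ and all $y>0$. The increment of $E\max(z,|X|_\infty)$ over $[z,z+y]$ is the integral of the distribution function of $|X|_\infty$ over that interval. The distribution functions of $|X|_\infty$ and $|Y|_\infty$ therefore differ by at most $2\epsilon/y+CyL^{1/2}$. Optimizing over $y$ gives
$$
X\approx Y\quad\Longrightarrow\quad\sup_z|\mathrm{pr}(|X|_\infty\le z)-\mathrm{pr}(|Y|_\infty\le z)|\le Cn^{-c}.\tag{A1}
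$$

Let $\lambda=L^{3/2}n^\iota$, where $\iota>0$ will be chosen sufficiently small in each application. For fixed $z$ define
$$
F(x)=\frac1\lambda\log\Big\{e^{\lambda z}+\sum_{j=1}^D(e^{\lambda x_j}+e^{-\lambda x_j})\Big\}=\frac1\lambda\log\sum_a e^{\lambda(c_a+e_a^{\mathrm T}x)} .
$$
Here $a$ takes $2D+1$ values, and each $e_a$ is zero or a signed coordinate vector. Since $0\le F(x)-\max(z,|x|_\infty)\le CL/\lambda$ and $L/\lambda$ is small, we may verify $\approx$ using $F$. All bounds below are uniform in $z$.

For $G\sim N(0,\Sigma)$ and $0<s<1$, put $F_s(x)=EF(x+s^{1/2}G)$ and $\bar s=(1-s)^{1/2}$. Differentiating $EF_s(\bar sX)$ with respect to $s$ gives
$$
EF(G)-EF(X)=\frac12\int_0^1\mathcal R(s)\,ds,\qquad
\mathcal R(s)=E\big\{\langle\nabla^2F_s(\bar sX),\Sigma\rangle-\bar s^{-1}X^{\mathrm T}\nabla F_s(\bar sX)\big\}.\tag{A2}
$$
Define
$$
\pi_a(x)=e^{\lambda\{c_a+e_a^{\mathrm T}x-F(x)\}},\qquad\bar\pi_a(x)=E\pi_a(x+s^{1/2}G),\qquad l_a=\log\bar\pi_a .
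$$
Then $\sum_a\bar\pi_a=1$ and $\nabla F_s=\sum_a\bar\pi_ae_a$. Finally, suppressing $s$, let
$$
J_a=\bar\pi_a(\nabla l_a\nabla l_a^{\mathrm T}-\nabla^2l_a),\qquad J=\sum_aJ_a,
$$
and put $I(s)=\sup_x\langle J(x),\Sigma\rangle$.

**Lemma A1.** *The matrices $J_a$ are positive semidefinite, and the following statements hold.*

(a) $|\nabla^2\bar\pi_a[u,v]|\le(J_a[u]\,J_a[v])^{1/2}$.

(b) $|\nabla^2F_s|_1\le2\lambda$ *and* $|\nabla^2\bar\pi_a|_1+|J_a|_1\le C\lambda^2\bar\pi_a$.

(c) *If $\lambda|y|_\infty\le1$, then $J(x+y)[v]\le e^4J(x)[v]$ and*
$$
\big|\{\nabla^2F_s(x+y)-\nabla^2F_s(x)\}[u,v]\big|\le C|y|_\infty\{J(x)[u]+J(x)[v]\}.
$$

(d) *If $|\Sigma|_\infty\lesssim1$, then $\int_0^1I(s)\,ds\lesssim L$.*

*Proof.* Since $F$ is convex, $\pi_a$ is log-concave. Integrating out variables preserves log-concavity (Prékopa, 1973), so $A_a=-\nabla^2l_a$ is positive semidefinite. We have
$$
\nabla^2\bar\pi_a=\bar\pi_a(\nabla l_a\nabla l_a^{\mathrm T}-A_a),\qquad J_a=\bar\pi_a(\nabla l_a\nabla l_a^{\mathrm T}+A_a),
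$$
and (a) follows from the Cauchy–Schwarz inequality.

Next, $\nabla\log\pi_a=\lambda(e_a-\nabla F)$ and $\nabla^2F=\lambda(\sum_a\pi_ae_ae_a^{\mathrm T}-\nabla F\nabla F^{\mathrm T})$. Hence $|\nabla^2F|_1\le2\lambda$, $|\nabla l_a|_1\le2\lambda$ and $|\nabla^2\bar\pi_a|_1\le6\lambda^2\bar\pi_a$. This proves (b).

The same formulas give $\partial_y^2\log\pi_a\ge-\lambda^2|y|_\infty^2$. By the Cauchy–Schwarz inequality,
$$
\partial_y^2\bar\pi_a\ge(\partial_y\bar\pi_a)^2/\bar\pi_a-\lambda^2|y|_\infty^2\bar\pi_a ,
$$
that is, $A_a[y]\le\lambda^2|y|_\infty^2$. Since $\sum_a\nabla^2\bar\pi_a=0$,
$$
J[v]=2\sum_a\bar\pi_a(\partial_vl_a)^2=2\sum_a\bar\pi_aA_a[v].\tag{A3}
$$
Differentiating the middle expression and using both identities yields
$$
|\partial_yJ[v]|\le2\lambda|y|_\infty J[v]+4\lambda|y|_\infty\sum_a\bar\pi_a|\partial_vl_a|\,A_a[v]^{1/2}\le4\lambda|y|_\infty J[v].
$$
This proves the first part of (c). The second part follows because, by (a),
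$$
|\partial_y\nabla^2F_s[u,v]|=\Big|\sum_a(e_a^{\mathrm T}y)\nabla^2\bar\pi_a[u,v]\Big|\le|y|_\infty(J[u]J[v])^{1/2}.
$$

For (d), write $G=Bg$ with $g$ standard normal. Integration by parts shows that $m_a=s^{1/2}B^{\mathrm T}\nabla l_a$ is the mean of $g$ after reweighting by $\pi_a(x+s^{1/2}Bg)/\bar\pi_a(x)$. This weight is at most $1/\bar\pi_a$. Jensen's inequality applied to $\exp(m_a^{\mathrm T}g)$ then gives $|m_a|^2\le|m_a|^2/2+\log(1/\bar\pi_a)$. By (A3),
$$
s\langle J,\Sigma\rangle=2\sum_a\bar\pi_a|m_a|^2\le4\sum_a\bar\pi_a\log(1/\bar\pi_a)\le CL .
$$
Together with (b), this gives $I(s)\le C\min(L/s,\lambda^2|\Sigma|_\infty)$, and (d) follows. ∎

If $X\sim N(0,\Sigma')$, then (A2), integration by parts and (b) give
$$
|EF(G)-EF(X)|\le\lambda|\Sigma-\Sigma'|_\infty.\tag{A4}
$$

For a finite sequence $w=(w_t)$, write $\mathcal D(w)=\sum_t|w_{t+1}-w_t|^2$.

**Lemma A2.** *Let $V_t$ be finitely many centred random vectors, and let $\Gamma_{tt'}=E(V_tV_{t'}^{\mathrm T})$ satisfy $|\Gamma_{tt'}|_\infty\le\gamma_{|t-t'|}/n$. Put $\Sigma=\sum_{t,t'}\Gamma_{tt'}$. If $w_t$ are vectors with $|w_t|\le M$, and $A$ is positive semidefinite, then*
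$$
\Big\langle A,\sum_{t,t'}(w_t^{\mathrm T}w_{t'})\Gamma_{tt'}\Big\rangle\le2M^2\langle A,\Sigma\rangle+\frac{2|A|_1\mathcal D(w)}n\sum_{k\ge1}k^2\gamma_k .
$$

*Proof.* Let $\bar w_t=(2M^2-|w_t|^2)^{1/2}$. Then $|\bar w_t-\bar w_{t'}|\le|w_t-w_{t'}|$, and
$$
w_t^{\mathrm T}w_{t'}+\bar w_t\bar w_{t'}=2M^2-\tfrac12\big(|w_t-w_{t'}|^2+|\bar w_t-\bar w_{t'}|^2\big).
$$
Multiply by $\langle A,\Gamma_{tt'}\rangle$ and sum. The term involving $\bar w_t\bar w_{t'}$ is nonnegative, because $\sum\bar w_t\bar w_{t'}\Gamma_{tt'}$ is a covariance matrix. The result now follows from $\sum_t|w_{t+k}-w_t|^2\le k^2\mathcal D(w)$. ∎

**Lemma A3.** (a) *For all $u,v,t,t'$, $|E(f_{u,t}f_{v,t'})|\le C\exp(-c|t-t'|^{r_2})$.*

(b) *Let $q=\lceil(\log n)^{2/r_2}\rceil$. For each $k\in\{0,\ldots,K\}$, the set $\{1,\ldots,n\}$ can be divided into at most $6q$ classes with the following property. Within a class, the joint law of the pairs $(\varepsilon_t,\varepsilon_{t+k})$ is at negligible total variation distance from the product of their laws.*

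*Proof.* For (a), the case $t=t'$ follows from Condition 2, so let $t<t'$. The product has four factors, and exactly one of them occurs at the earliest time $t$. Order the factors in time and split the product at the longest gap, whose length is at least $(t'-t)/3$. Either one part is a single centred variable, or the earlier part is a product of two variables at distinct times. In both cases the product of the two expectations is zero under $H_0$. The covariance of the two parts is bounded by the mixing inequality $|\mathrm{cov}(\xi,\xi')|\le8\beta_g^{1/2}\|\xi\|_4\|\xi'\|_4$, where $g$ is the gap.

For (b), join $t\ne t'$ when the sets $\{t,t+k\}$ and $\{t',t'+k\}$ are at distance less than $q$. Every vertex has degree less than $6q$, so $6q$ colours suffice for a proper colouring. If $k<q$, the intervals $[t,t+k]$ within a colour class are at least $q$ apart. If $k\ge q$, all the individual time points are at least $q$ apart. In either case, repeated use of the definition of $\beta_q$ bounds the distance by $3n\beta_q$, which is negligible. ∎

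We may therefore couple the pairs in every class, for every lag, with independent pairs having the same laws. All these couplings succeed outside one event of negligible probability. The maxima considered below have second moments bounded by a power of $n$, so this event contributes negligibly to their expectations.

**Lemma A4.** *For each of at most $e^{CL}$ indices $j$, let $\xi_{j,1},\ldots,\xi_{j,N}$ be independent and nonnegative, where $N\le n$. Suppose that $\mathrm{pr}(\xi_{j,i}\neq0)\le n^{-2}$, and that $\|\xi_{j,i}\|_{2l}\le Al$ for $1\le l\le\lceil L\rceil$. Then $E\max_j\sum_i\xi_{j,i}\le CAL$.*

*Proof.* Put $k=\lceil L\rceil$ and $y=1/(2eA)$. The Cauchy–Schwarz inequality gives $E\xi_{j,i}^l\le n^{-1}l!\,(eA)^l$ for $l\le k$. Hence
$$
\frac{y^k}{k!}E\Big(\sum_i\xi_{j,i}\Big)^k\le\prod_i\Big(1+\sum_{l=1}^k\frac{y^lE\xi_{j,i}^l}{l!}\Big)\le(1+n^{-1})^N\le e .
$$
Thus $\|\sum_i\xi_{j,i}\|_k\le CAk$. Taking the maximum over $j$ costs a factor $e^{CL/k}\le C$. ∎

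**Lemma A5.** *Let $X\in\mathbb R^D$ have entries $X_j=n^{-1/2}\sum_{t=1}^na_{j,t}f_{u(j),t}$, where the indices $u(j)$ are arbitrary and the weights are nonrandom with $|a_{j,t}|\le\log n$. Let $\Sigma=\mathrm{cov}(X)$. Then $X\approx N(0,\Sigma)$, uniformly in the weights.*

*Proof.* Choose $\mu$ with $\max(\delta,\kappa)<\mu<1-3\delta$, which is possible because $\delta<1/4$. Let $m=\lceil n^\mu\rceil$. Then $L(m/n)^{1/2}$ is small. Choose $\iota$ so that
$$
\lambda^2/m^2\le L,\qquad\lambda^2m/n\le n^{-c}.\tag{A5}
$$

*Step 1: truncation of the observations.* Let $B=(\log n)^{2\nu}$. By Condition 2, $\mathrm{pr}(|f_{u,t}|>B)$ is negligible. Also $\|f_{u,t}\|_{2l}\le Cl^\nu\le CL^{\nu-1}l$ for $l\le\lceil L\rceil$. Applying Lemma A4 to each class of Lemma A3 gives
$$
E\max_u\sum_{t=1}^n|f_{u,t}|\,1(|f_{u,t}|>B)\lesssim L^\nu.\tag{A6}
$$
Let $f'_{u,t}$ be $f_{u,t}1(|f_{u,t}|\le B)$ minus its mean, which is negligible. Let $Y_t$ have entries $n^{-1/2}a_{j,t}f'_{u(j),t}$. Then $E|X-\sum_tY_t|_\infty\lesssim L^\nu n^{-1/2}$, which is small.

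*Step 2: overlapping blocks.* For $0\le i\le\lceil n/m\rceil$, put
$$
\chi_i(t)=(1-|t/m-i|)_+,\qquad U_i=\sum_t\chi_i(t)Y_t .
$$
Then $\sum_iU_i=\sum_tY_t$. Write the $j$th entry of $U_i$ as $U_{ij}=\sum_gU^g_{ij}$, where $g$ runs over the classes for the lag of $u(j)$. After coupling, Hoeffding's inequality shows that $U^g_{ij}$ is sub-Gaussian with scale $h_0=CB(m/n)^{1/2}\log n$. With $h=6qh_0\log n$,
$$
|U_{ij}|\,1(|U_{ij}|>h)\le6q\sum_g|U_{ij}^g|\,1(|U^g_{ij}|>h_0\log n).
$$

Let $Z_{ij}$ be $U_{ij}1(|U_{ij}|\le h)$ minus its mean, and put $S=\sum_iZ_i$. The functions $\chi_i$ with $i$ of a given parity have disjoint supports. Lemma A4, applied to each class and each parity, gives $E|\sum_tY_t-S|_\infty\lesssim hL$. Since $h\lesssim(m/n)^{1/2}$, we conclude that $X\approx S$. Moreover $|Z_i|_\infty\le2h$, and $\lambda h\to0$ by (A5).

Each entry $Z_{ij}$ differs negligibly in mean square from $n^{-1/2}\sum_t\chi_i(t)a_{j,t}f_{u(j),t}$. In particular $|\mathrm{cov}(S)-\Sigma|_\infty$ is negligible. Apply Lemma A2 to the summands of $X$, with $w_t=\{\chi_i(t)\}_i$. Here $|w_t|\le1$ and $\mathcal D(w)\le2n/m^2$. By Lemmas A1(b) and A3(a), and by (A5), for every $x$,
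$$
\sum_i\langle J(x),\mathrm{cov}(Z_i)\rangle\lesssim I(s)+\lambda^2/m^2\le I(s)+L.\tag{A7}
$$

*Step 3: interpolation.* We bound $\mathcal R(s)$ in (A2), with $S$ in place of $X$. Put
$$
N_i=\sum_{|l-i|\le2}Z_l,\qquad S_i=\sum_{|l-i|>4}Z_l .
$$
Blocks whose indices differ by at least three use observations at least $m-K\ge m/2$ apart. Hence, up to negligible total variation distance, $Z_i$ is independent of $S-N_i$, and $(Z_l)_{|l-i|\le2}$ is independent of $S_i$. All the functions below are bounded by a power of $n$, uniformly in $s$. We may therefore use these independence relations at negligible cost.

Since $EZ_i=0$, the expectation of $\bar s^{-1}Z_i^{\mathrm T}[\nabla F_s\{\bar s(S-N_i)\}-\nabla F_s(0)]$ is negligible. Thus, up to a negligible term,
$$
\bar s^{-1}E\{Z_i^{\mathrm T}\nabla F_s(\bar sS)\}=\int_0^1E\,\nabla^2F_s\{\bar s(S-\theta N_i)\}[Z_i,N_i]\,d\theta .
$$
On the right, move the argument of the Hessian to $\bar sS_i$, factorize the expectation, and then move the argument to $\bar sS$. The result is $E\langle\nabla^2F_s(\bar sS),E(Z_iN_i^{\mathrm T})\rangle$. Each move has length at most $Ch$ in the maximum norm.

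By Lemma A1(c), the first move costs at most $ChE\{J(\bar sS_i)[Z_i]+J(\bar sS_i)[N_i]\}$. Factorize this expectation as well, and use Lemma A1(c) to replace $J(\bar sS_i)$ by $CJ(\bar sS)$. Up to a negligible term, the cost is at most
$$
Ch\sum_{|l-i|\le2}E\langle J(\bar sS),\mathrm{cov}(Z_l)\rangle .
$$
The second move obeys the same bound, by Lemma A1(c) applied to an independent copy of $(Z_i,N_i)$.

Finally, $\sum_iE(Z_iN_i^{\mathrm T})$ differs negligibly from $\Sigma$ in every entry. Summing over $i$ and using (A7) gives $|\mathcal R(s)|\lesssim h\{I(s)+L\}$. By Lemma A1(d), $\int_0^1|\mathcal R(s)|\,ds\lesssim hL$, which is small. ∎

The next lemma removes the multipliers. Let $V_1,\ldots,V_{\tilde n}$ be jointly Gaussian and centred, with the covariance structure of $\tilde n^{-1/2}f_t$. Put $\Sigma_0=\mathrm{cov}(\sum_tV_t)$. For $R\in\{1,2\}$ and sequences $w=(w^1,\ldots,w^R)$, write
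$$
V(w)=\Big(\sum_tw_t^rV_t\Big)_{r\le R}\in\mathbb R^{Rd}.
$$

**Lemma A6.** *Suppose that Condition 5 holds and $\delta<\delta_*$. Let $\eta=(\eta^1,\ldots,\eta^R)$ consist of independent $N(0,\Theta)$ vectors, independent of $V$. Then $V(\eta)\approx N(0,I_R\otimes\Sigma_0)$.*

*Proof.* Choose $\iota$ with $2\iota<\min(\omega\rho-2\delta,\,1-\rho-3\delta)$, and put $h=(b/n)^{1/2}\log n$. Then $\lambda b^{-\omega}$ and $hL$ are small, and
$$
\lambda^2b^{-\omega}\le L,\qquad\lambda^2b/n\le1.\tag{A8}
$$

Use (A2) with $X=W=V(\eta)$ and $\Sigma=I_R\otimes\Sigma_0$. Let $V'$ be an independent copy of $V$. Integrating by parts first in $V$ and then in $\eta$, we obtain
$$
\begin{aligned}
\bar s^{-1}E\{W^{\mathrm T}\nabla F_s(\bar sW)\}&=E\,\nabla^2F_s(\bar sW)[V'(\eta)]\\
&=E\langle\nabla^2F_s(\bar sW),I_R\otimes\Sigma_\Theta\rangle+\bar s\,E\sum_a\nabla^2\bar\pi_a(\bar sW)[V'(w_a),V'(\eta)].
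\end{aligned}\tag{A9}
$$
Here $\Sigma_\Theta=\sum_{t,t'}\Theta_{tt'}E(V_tV_{t'}^{\mathrm T})$. To define $w_a$, let $v_u=(V_{u,t})_{t\le\tilde n}$. If $e_a$ is plus or minus the vector for coordinate $u$ of replicate $r$, then $w_a^r=\pm\Theta v_u$, and any other sequence in $w_a$ is zero. If $e_a=0$, then $w_a=0$.

Lemma A3(a) and Condition 5 give $|\Sigma_\Theta-\Sigma_0|_\infty\le Cb^{-\omega}$. The first term in the last line of (A9) therefore differs from $E\langle\nabla^2F_s(\bar sW),\Sigma\rangle$ by at most $C\lambda b^{-\omega}$.

For the second term, let $\check w_a$ be $w_a$ with its entries clipped to $[-2h,2h]$. We claim that
$$
\Big\|\max_a|w_a-\check w_a|_1\Big\|_2\le\frac{Cb^2L}{nh},\qquad E\max_a\mathcal D(\check w_a)\le C\Big(b^{1-\omega}+\frac{b^2L}n\Big).\tag{A10}
$$
We have $\|\Theta\|\le Cb$ and $\|\mathrm{cov}(v_u)\|\le C/n$. For $w=\Theta v_u$, the two quantities
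$$
\Big\{\sum_t(|w_t|-h)_+^2\Big\}^{1/2},\qquad\mathcal D(w)^{1/2}
$$
are therefore Lipschitz functions of a standard normal vector, with constant $Cbn^{-1/2}$. The first has negligible second moment, because $\mathrm{var}(w_t)\le Cb/n$. For the second, $\mathrm{cov}(w)\le(Cb/n)\Theta$ in the semidefinite order, so
$$
E\mathcal D(w)\le(Cb/n)E\mathcal D(\eta^1)\le Cb^{1-\omega}.
$$
By Gaussian concentration, the maximum over $u$ of either quantity has $L^4$ norm at most its largest mean plus $Cb(L/n)^{1/2}$. Now (A10) follows, since $(x-2h)_+\le(x-h)_+^2/h$ and clipping does not increase $\mathcal D$.

Split $w_a$ in (A9) into $w_a-\check w_a$ and $\check w_a$, and take the expectation over $V'$ first. By Lemmas A1(b) and A3(a), and by (A8) and (A10), the first part contributes at most
$$
\frac{C\lambda^2}nE\Big(|\eta|_\infty\max_a|w_a-\check w_a|_1\Big)\lesssim\frac{\lambda^2b^2L}{n^2h}\le hL .
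$$

For the second part, Lemma A1(a) gives
$$
|\nabla^2\bar\pi_a[V'(\check w_a),V'(\eta)]|\le h\{J_a[V'(\check w_a/h)]+J_a[V'(\eta)]\}.
$$
Separate the replicates using $J_a[x+y]\le2J_a[x]+2J_a[y]$. Then apply Lemma A2, conditionally on $(V,\eta)$, to the diagonal blocks of $J_a$. After summing over $a$, the contribution is at most
$$
Ch\,E\Big[(1+|\eta|_\infty^2)I(s)+\frac{\lambda^2}n\Big\{h^{-2}\max_a\mathcal D(\check w_a)+\mathcal D(\eta)\Big\}\Big]\lesssim h\Big\{I(s)+\lambda^2\Big(b^{-\omega}+\frac{bL}n\Big)\Big\}.
$$
By (A8), $|\mathcal R(s)|\lesssim\lambda b^{-\omega}+h\{I(s)+L\}$. The integral of this bound is small, by Lemma A1(d). ∎

### A.2. Proof of Proposition 1

Let $X_u=n^{-1/2}\sum_{t=1}^{n-k}f_{u,t}$. By Lemma A5, Condition 4 and (A1), the distribution function of $|X|_\infty$ is within $Cn^{-c}$ of $H$.

It remains to account for the estimated variances. The proof of (A6) applies also to $\varepsilon_{i,t}^2$, by Lemma A3(b) with $k=0$. Applying Hoeffding's inequality to the truncated variables in each class gives
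$$
E\max_i|\hat\sigma_i^2-1|\lesssim(L/n)^{1/2}+L^\nu/n\lesssim L^{-1}n^{-1/8}.
$$
Hence, outside an event of probability $O(n^{-c})$,
$$
\max_{i,j}|(\hat\sigma_i\hat\sigma_j)^{-1}-1|\le L^{-1}n^{-c}.\tag{A11}
$$
When (A11) holds, $T_n$ lies between $(1-L^{-1}n^{-c})|X|_\infty$ and $(1+L^{-1}n^{-c})|X|_\infty$.

The entries of $\Xi_n$ are bounded, so $1-H(CL^{1/2})$ is negligible for a suitable $C$. By Nazarov's inequality, multiplying $z$ by $1+O(L^{-1}n^{-c})$ therefore changes $H(z)$ by $O(n^{-c})$, uniformly in $z$. The proposition follows. ∎

### A.3. Proof of Theorem 1

Let $R\in\{1,2\}$, and let $\eta$ be as in Lemma A6. Put
$$
X^*=\Big(\tilde n^{-1/2}\sum_{t=1}^{\tilde n}\eta_t^rf_t\Big)_{r\le R}.
$$
Given $\eta$, the vector $V(\eta)$ is Gaussian with the same covariance as $X^*$. Outside an event of negligible probability, $(n/\tilde n)^{1/2}|\eta|_\infty\le\log n$. Applying Lemma A5 conditionally on $\eta$, and then integrating, gives $X^*\approx V(\eta)$.

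Lemma A3(a) gives $|\Sigma_0-\Xi_n|_\infty\le CK/n$, and $\lambda K/n$ is small for sufficiently small $\iota$. By Lemma A6 and (A4),
$$
X^*\approx N(0,I_R\otimes\Xi_n).
$$

Now apply (A1), and restore the estimated variances using (A11), as in § A.2. The $R$ replicates are independent given the data, so
$$
\sup_z|E\hat H(z)^R-H(z)^R|\le Cn^{-c}\qquad(R=1,2).
$$
Consequently $\sup_zE\{\hat H(z)-H(z)\}^2\le Cn^{-c}$.

Fix this value of $c$. As $H$ is continuous, we can choose $z_\pm$ with $H(z_\pm)=1-\alpha\pm n^{-c/3}$. By Chebyshev's inequality, $\hat H(z_-)<1-\alpha<\hat H(z_+)$ with probability $1-O(n^{-c/3})$. On that event $z_-\le\widehat{\mathrm{cv}}_\alpha\le z_+$. Therefore
$$
\mathrm{pr}(T_n>z_+)-Cn^{-c/3}\le\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)\le\mathrm{pr}(T_n>z_-)+Cn^{-c/3},
$$
and Proposition 1 completes the proof. ∎

### A.4. Proof of Theorem 2

Keep $\nu=2/r_1$, and choose $\delta'$ with
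$$
\delta_*<\delta'<\min\{\delta,\ 1/3,\ 1-\rho,\ 1/(2\nu)\}.
$$
In this section $L=n^{\delta'}$, $Q=\lceil e^L\rceil$, $B=L^{1/r_1}$ and $\tilde n=n-1$.

*Step 1: construction.* Let $\ell=2\lfloor b/\log n\rfloor$ and $k_0=\lfloor L/\log n\rfloor$. Call the sets $\{(i-1)\ell+1,\ldots,i\ell\}$ contained in $\{1,\ldots,\tilde n\}$ windows. Let $\mathcal A$ be the family of unions of at most $k_0$ windows, including the empty set. It has at most $n^{k_0}\le Q$ members.

Take independent symmetric signs $\zeta_t$, $x'_{u,i}$ and $y'_{v,A,i}$, for $u,v\le Q$, $A\in\mathcal A$ and integers $t,i$. Put
$$
x_{u,t}=x'_{u,\lceil t/50\rceil},\qquad y_{v,A,2i}=y'_{v,A,i},\qquad
y_{v,A,2i-1}=\begin{cases}y'_{v,A,i},&2i\in A,\\-y'_{v,A,i},&2i\notin A.\end{cases}
$$
For $j=(u,v,A)$, let $g_{j,t}=2^{-1/2}(x_{u,t}+y_{v,A,t})$. Define the core series
$$
\varepsilon^\circ_{0,t}=\zeta_t,\qquad \varepsilon^\circ_{j,t}=\zeta_{t-1}g_{j,t-1}.
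$$
Independently of these, let $\xi_{l,t}$, for $l\le Q$, be independent symmetric variables. Each has absolute value $B$ with probability $Q^{-2/3}$ and is zero otherwise. The observed components are
$$
\varepsilon_{(j,l),t}=\varepsilon^\circ_{j,t}+\xi_{l,t},
$$
where $j=0$ is included. Thus $\log p\le CL\le n^\delta$ for large $n$.

The covariance matrix of $\varepsilon_t$ does not depend on $t$. At a nonzero lag, every product of two core variables contains two distinct signs $\zeta$, except for $\varepsilon^\circ_{j,t+1}\varepsilon^\circ_{0,t}=g_{j,t}$, which also has mean zero. So $\{\varepsilon_t\}$ is white noise.

Condition 1 is immediate. Condition 2 holds because $|\varepsilon^\circ_{j,t}|\le2^{1/2}$ and $Q^{-2/3}\le\exp(-2B^{r_1}/3)$. Condition 3 holds because $\beta_k=0$ for $k>50$.

For Condition 4, the lag-one core products are
$$
g_{j,t},\qquad\zeta_t\zeta_{t-1}g_{j,t}g_{j',t-1},\qquad\zeta_{t+1}\zeta_{t-1}g_{j,t-1},\qquad\zeta_{t+1}\zeta_t.\tag{A12}
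$$
The sum over $t$ of the first has variance at least $\tilde n/2$. In each of the other three, the products of the $\zeta$ are independent signs as $t$ varies. Also $Eg_{j,t}^2=1$, and $E(g_{j,t}^2g_{j',t-1}^2)=1$ for odd $t$. These sums therefore have variance at least $cn$. Adding the $\xi$ cannot reduce the variances, because the conditional mean of each observed product, given the core, is the core product.

With probability tending to one, each series $\xi_{l,\cdot}$ has at most one nonzero value in the sample, and at every time in the sample both $B$ and $-B$ occur in some series. Indeed, the probability of failure is at most $n^2Q^{-1/3}+2n\exp(-Q^{1/3}/2)$. We use these two properties below.

For weights $a=(a_t)$, define
$$
\mathcal M(a)=\max_{i,i'}\Big|\tilde n^{-1/2}\sum_{t=1}^{\tilde n}a_t\varepsilon_{i,t+1}\varepsilon_{i',t}\Big| .
$$
Put $\mu=(50\log Q)^{1/2}$ and
$$
\Delta_1=(Lb^{-\omega})^{1/2},\qquad\Delta_2=(Lk_0\ell/n)^{1/2},\qquad\Delta_3=B^2n^{-1/2},\qquad\Delta=\Delta_1+\Delta_2+\Delta_3 .
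$$
Since $\delta'>\delta_*$, we have $\Delta\ge L^{-1/2}n^c$ for some $c>0$. Also $\Delta=o(L^{1/2})$ and $(Lb/n)^{1/2}=o(\Delta_2)$.

*Step 2: an upper bound for the statistic.* Consider the normalized sums in $\mathcal M(1)$. By Hoeffding's inequality and a union bound, the following statements hold with probability tending to one.

- The $x$ part of the first product in (A12) has sub-Gaussian variance factor at most $25$. Its largest absolute value is at most $\mu+CL^{-1/2}\log n$.
- In the $y$ part, the pairs outside $A$ cancel. Its largest absolute value is at most $C\Delta_2$.
- Given $g$, each of the other sums has variance factor at most $4$, and there are at most $(Q^3+1)^2$ of them. Their largest absolute value is at most $7L^{1/2}<\mu$.

The $\xi$ change any normalized sum by at most $(B^2+3B)\tilde n^{-1/2}$. Hence, for some constant $C_0$,
$$
\mathcal M(1)\le\mu+C_0(\Delta_2+\Delta_3)+o_p(\Delta).\tag{A13}
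$$

*Step 3: maxima of weighted sums of signs.* Let $S=\sum_ia_i\epsilon_i$, where the $\epsilon_i$ are independent symmetric signs. Suppose that $\theta=|a|_\infty/|a|$ satisfies $L\theta^2\to0$. We show that, with probability tending to one, the maximum of $Q$ independent copies of $S$ is at least
$$
|a|\{(2\log Q)^{1/2}-CL^{3/2}\theta^2-CL^{-1/2}\log n\}.\tag{A14}
$$

Take $|a|=1$, and tilt the law of $S$ by $e^{xS}$, where $x\asymp L^{1/2}$. The tilted mean $m$ lies in $[x-x^3\theta^2,x]$, and the tilted variance lies in $[1/2,1]$. Also $\log Ee^{xS}\ge x^2/2-x^4\theta^2$. Since $\theta=o(1/x)$, the Berry–Esseen theorem gives the interval $[m,m+1/x]$ tilted probability at least $c/x$. Thus
$$
\mathrm{pr}(S\ge x-x^3\theta^2)\ge cx^{-1}\exp(-x^2/2-x^4\theta^2).
$$
For $x^2=2\log Q-C'(L^2\theta^2+\log n)$, with $C'$ large, the right side is at least $n/Q$. This proves (A14).

*Step 4: a lower bound for the bootstrap.* We apply (A14), conditionally on $\eta$, to the two parts of $\tilde n^{-1/2}\sum_t\eta_tg_{j,t}$. We use the fact that a centred Gaussian vector $a$ satisfies $\mathrm{var}(|a|^2)\le2\|\mathrm{cov}(a)\|\,E|a|^2$.

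In the $x$ part, the coefficients are the sums of $(2\tilde n)^{-1/2}\eta_t$ over runs of length $50$. Thus
$$
|a|^2=25+O_p\{b^{-\omega}+(b/n)^{1/2}\},\qquad\theta^2=O_p(n^{-1}\log n).
$$
By (A14), the maximum over $u$ is at least $\mu-o_p(\Delta)$.

In the $y$ part, a final unpaired term is $O_p(n^{-1/2})=o_p(\Delta)$ and may be dropped. First take $A=\emptyset$, so that the coefficients are $(2\tilde n)^{-1/2}(\eta_{2i}-\eta_{2i-1})$. Their sum of squares has mean of exact order $b^{-\omega}$ and variance $O(b^{1-\omega}/n)$. If $\rho(1+\omega)<1$, its ratio to its mean tends to one in probability, and $\theta^2=O_p(n^{-1}\log n)$. The maximum over $v$ is then at least $c_0\Delta_1$ with probability tending to one, for some $c_0>0$. If $\rho(1+\omega)\ge1$, then $\Delta_1=o(\Delta_2)$, and we simply set $c_0=1$.

Next fix $\Lambda=2C_0+c_0$. The average of $\eta$ over a window is centred normal, with variance tending to one because $\ell=o(b)$. The correlations between windows more than $b\log n$ apart tend to zero uniformly. By Chebyshev's inequality, the proportion of windows whose average exceeds $\Lambda$ converges in probability to a positive constant.

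Since $k_0\ell=o(n)$, there are at least $k_0$ such windows with probability tending to one. Let $A$ be the union of the first $k_0$ of them; it depends only on $\eta$. Inside $A$ the coefficients are $(2\tilde n)^{-1/2}(\eta_{2i}+\eta_{2i-1})$. By the Cauchy–Schwarz inequality,
$$
|a|^2\ge\Lambda^2k_0\ell/n,\qquad L\theta^2=O_p\{(\log n)^3/b\}.
$$
So the maximum over $v$ is at least $\Lambda\Delta_2$ with probability tending to one. Combining the two choices of $A$, the maximum of the $y$ part is at least $(c_0\Delta_1+\Lambda\Delta_2)/2-o_p(\Delta)$.

Finally, let $t_0$ maximize $|\eta_t|$. Then $|\eta_{t_0}|\ge\Lambda$ with probability tending to one. Choose $l,l'$ with $\eta_{t_0}\xi_{l,t_0+1}\xi_{l',t_0}=B^2|\eta_{t_0}|$. For every $j\neq0$, the weighted sum for the components $(j,l)$ and $(0,l')$ then exceeds the corresponding core sum by at least
$$
(B^2-3B)|\eta_{t_0}|\,\tilde n^{-1/2}\ge\Lambda\Delta_3/2 .
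$$
The indices $u$, $(v,A)$ and $(l,l')$ can be chosen separately, so the three lower bounds add. By the choice of $\Lambda$,
$$
\mathcal M(\eta)\ge\mu+C_0(\Delta_2+\Delta_3)+c_0\Delta/2-o_p(\Delta).\tag{A15}
$$

*Step 5: conclusion.* Put $z=\mu+C_0(\Delta_2+\Delta_3)+c_0\Delta/4$, which is $O(L^{1/2})$. Since $g_{j,t}^2=1+x_{u,t}y_{v,A,t}$, Hoeffding's inequality gives
$$
\max_i|\hat\sigma_i^2-1|=O_p\{(L/n)^{1/2}+B^2/n\}.
$$
The product of this error and $z$ is $o_p(\Delta)$, because $\delta'<1/3$. The normalizations in $T_n$ and $G^*$ therefore do not affect the comparison with $z$.

By (A13), $\mathrm{pr}(T_n\le z)\to1$. By (A15), $E\hat H(z)=\mathrm{pr}(|G^*|_\infty\le z)\to0$, so that $\widehat{\mathrm{cv}}_\alpha\ge z$ with probability tending to one. Hence $\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)\to0$. ∎
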